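# A One-comparison Convergence Proof for the Limited-memory Common-directions Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Common-directions methods minimize a quadratic model over the span of a few vectors and then backtrack along the result. Lee, Wang, Chen, and Lin analyzed them for lower-bounded objectives with Lipschitz gradient, assuming that the model matrices are uniformly bounded and uniformly positive definite, and that one of the vectors stays uniformly away from orthogonality to the gradient. They obtained an $O(1/\sqrt{k+1})$ rate for the smallest gradient norm, and linear convergence of the objective under the Polyak–Łojasiewicz condition. This note proves their theorem, under the same assumptions, by comparing the model minimizer with a single explicit point. The resulting inequality controls both the line search and the decrease of the objective. The proof of the theorem needs no optimality equations, no lower bound on the length of the update direction, and no estimate of its angle with the gradient.

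## 1 Introduction

Newton steps are expensive in high dimensions, so many methods restrict the Newton model to a small subspace. The limited-memory common-directions method of Lee, Wang, Chen, and Lin [4] builds this subspace from the current gradient and some recent gradients or steps. Their main result [4, Theorem 3.2] covers a wider framework, in which the objective may be nonconvex and only one spanning vector must be correlated with the gradient.

The analysis in [4] starts from the linear system that characterizes the subspace minimizer. On that route, one extracts two separate facts from the system: the direction descends enough relative to its length, and it is not too short. The two facts are then recombined.

In this note, we replace these steps by one comparison of model values. The device is the Cauchy-point comparison from trust-region theory [10, 7], and the contribution is the short proof that it gives here. Specifically:

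1. A single inequality, (4.9), yields both the line search theorem and the main convergence theorem of [4], under their original assumptions. No result from the literature is invoked.
2. For strongly convex objectives, one further identity gives the complexity bound of [4, Corollary 3.1] with the square of the condition number in place of its cube.

Section 2 recalls the framework. The results are stated in Section 3 and proved in Section 4. Section 5 compares the argument with earlier ones, and Section 6 concludes.

## 2 The Method

We minimize $f:\mathbf{R}^n\to\mathbf{R}$, and write $f^*\equiv\inf f$ and $\boldsymbol{g}_k\equiv\nabla f(\boldsymbol{w}_k)$. If some $\boldsymbol{g}_k$ vanishes, the method stops and we regard the later iterates as constant.

**2.1 The General Framework.** At iteration $k$, we are given vectors $\boldsymbol{q}_1,\ldots,\boldsymbol{q}_s$, which may depend on $k$ and may be linearly dependent. We are also given a symmetric matrix $H_k$ with

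$$M_1I\succeq H_k\succeq M_2I, \tag{2.1}$$

where $M_1\ge M_2>0$ are fixed. The direction $\boldsymbol{p}_k$ minimizes

$$Q_k(\boldsymbol{p})\equiv\boldsymbol{g}_k^T\boldsymbol{p}+\frac12\boldsymbol{p}^TH_k\boldsymbol{p}\quad\text{over}\quad\boldsymbol{p}\in\operatorname{span}\{\boldsymbol{q}_1,\ldots,\boldsymbol{q}_s\}. \tag{2.2}$$

For fixed $\beta,c_1\in(0,1)$, the step size $\theta_k$ is the first $\theta$ among $1,\beta,\beta^2,\ldots$ that passes Armijo's test [1],

$$f(\boldsymbol{w}_k+\theta\boldsymbol{p}_k)\le f(\boldsymbol{w}_k)+c_1\theta\boldsymbol{g}_k^T\boldsymbol{p}_k. \tag{2.3}$$

Then $\boldsymbol{w}_{k+1}=\boldsymbol{w}_k+\theta_k\boldsymbol{p}_k$.

**2.2 The Limited-memory Method.** Algorithm 1 of [4] is the case in which $\boldsymbol{g}_k$ is one of the $\boldsymbol{q}_j$ and $H_k$ is the Hessian of $f$ at $\boldsymbol{w}_k$. Where the Hessian does not exist, a generalized Hessian is used, that is, a convex combination of limits of Hessians at nearby points.

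## 3 Convergence Analysis

The statements are numbered as in [4], with their constants made explicit.

ASSUMPTION 1. *The function $f$ is differentiable, $f^*>-\infty$, and $\nabla f$ is $\rho$-Lipschitz for some $\rho>0$.*

The condition on the spanning vectors is that, for some $\delta>0$,

$$|\boldsymbol{g}_k^T\boldsymbol{q}_j|\ge\delta\|\boldsymbol{g}_k\|\|\boldsymbol{q}_j\|\quad\text{for at least one }\boldsymbol{q}_j\ne\boldsymbol{0}. \tag{3.4}$$

Define

$$\tau\equiv\frac{(1-c_1)M_2}{\rho},\qquad\bar\theta\equiv\min\{1,\beta\tau\},\qquad\gamma\equiv\frac{c_1\bar\theta\delta^2}{2M_1}. \tag{3.5}$$

THEOREM 3.1. *Let Assumption 1 hold, and let (2.1) and (3.4) hold at iteration $k$. Then every $\theta\in(0,\tau]$ satisfies (2.3). In particular, the line search terminates, and $\theta_k\ge\bar\theta$.*

THEOREM 3.2. *Let Assumption 1 hold, and let (2.1) and (3.4) hold at every iteration with the same $M_1,M_2,\delta$. Then $\boldsymbol{g}_k\to\boldsymbol{0}$, and for all $k\ge0$,*

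$$\min_{0\le j\le k}\|\boldsymbol{g}_j\|\le\sqrt{\frac{f(\boldsymbol{w}_0)-f^*}{\gamma(k+1)}}. \tag{3.6}$$

*If $f$ also satisfies, for some $\sigma>0$, the Polyak–Łojasiewicz condition*

$$\|\nabla f(\boldsymbol{w})\|^2\ge2\sigma(f(\boldsymbol{w})-f^*),\quad\forall\boldsymbol{w}, \tag{3.7}$$

*then for all $k\ge0$,*

$$f(\boldsymbol{w}_{k+1})-f^*\le(1-2\sigma\gamma)(f(\boldsymbol{w}_k)-f^*). \tag{3.8}$$

The bound (3.6) is what [4] means by convergence to a stationary point at the rate $O(1/\epsilon^2)$, and (3.8) is its global linear convergence. Neither theorem assumes convexity. For the limited-memory method, they specialize as follows.

COROLLARY 3.1. *Let $f$ satisfy Assumption 1 and be $\sigma$-strongly convex, with $0<\sigma\le\rho$. For the method of Section 2.2, each line search tries at most $\lceil\log_\beta(\beta(1-c_1)\sigma/\rho)\rceil$ step sizes, and each iteration multiplies $f(\boldsymbol{w}_k)-f^*$ by at most*

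$$r\equiv1-2\beta c_1(1-c_1)\sigma^2/\rho^2.$$

*Hence $O(\log(1/\epsilon)/\log(1/r))$ iterations suffice for $f(\boldsymbol{w}_k)-f^*\le\epsilon$.*

The corollary in [4] has the same line search count, with $\sigma^3/\rho^3$ in place of $\sigma^2/\rho^2$. It follows from this one because $\sigma\le\rho$.

## 4 Proofs

When a single iteration is considered, we drop the index $k$ from $\boldsymbol{w},\boldsymbol{g},\boldsymbol{p},H$, and $Q$.

**4.1 Proof of Theorem 3.1.** Let $\boldsymbol{q}$ be the vector in (3.4), scaled to unit length. The point $\boldsymbol{v}\equiv-(\boldsymbol{g}^T\boldsymbol{q}/M_1)\,\boldsymbol{q}$ is feasible in (2.2). By (2.1) and (3.4),

$$\boldsymbol{g}^T\boldsymbol{p}+\frac{M_2}{2}\|\boldsymbol{p}\|^2\le Q(\boldsymbol{p})\le Q(\boldsymbol{v})\le-\frac{(\boldsymbol{g}^T\boldsymbol{q})^2}{M_1}+\frac{(\boldsymbol{g}^T\boldsymbol{q})^2}{2M_1}\le-\frac{\delta^2}{2M_1}\|\boldsymbol{g}\|^2. \tag{4.9}$$

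In particular, the left-hand side is nonpositive. For $0<\theta\le\tau$ we have $\rho\theta\le(1-c_1)M_2$, so

$$\begin{aligned}
f(\boldsymbol{w}+\theta\boldsymbol{p})-f(\boldsymbol{w})-c_1\theta\boldsymbol{g}^T\boldsymbol{p}
&=(1-c_1)\theta\boldsymbol{g}^T\boldsymbol{p}+\int_0^\theta(\nabla f(\boldsymbol{w}+t\boldsymbol{p})-\boldsymbol{g})^T\boldsymbol{p}\,dt\\
&\le(1-c_1)\theta\boldsymbol{g}^T\boldsymbol{p}+\frac{\rho\theta^2}{2}\|\boldsymbol{p}\|^2\\
&\le(1-c_1)\theta\Big(\boldsymbol{g}^T\boldsymbol{p}+\frac{M_2}{2}\|\boldsymbol{p}\|^2\Big)\le0.
\end{aligned}$$

Thus (2.3) holds, and backtracking terminates. Either $\theta_k=1$, or $\theta_k/\beta$ was rejected and therefore exceeds $\tau$. Hence $\theta_k\ge\bar\theta$. ∎

**4.2 Proof of Theorem 3.2.** Use (2.3), the bound $\theta_k\ge\bar\theta$, and (4.9) with the nonnegative $\|\boldsymbol{p}\|^2$ term dropped:

$$f(\boldsymbol{w}_k)-f(\boldsymbol{w}_{k+1})\ge-c_1\theta_k\boldsymbol{g}_k^T\boldsymbol{p}_k\ge\gamma\|\boldsymbol{g}_k\|^2. \tag{4.10}$$

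Summing gives $\gamma\sum_{j\ge0}\|\boldsymbol{g}_j\|^2\le f(\boldsymbol{w}_0)-f^*$, which implies $\boldsymbol{g}_k\to\boldsymbol{0}$ and (3.6). Substituting (3.7) into (4.10) gives (3.8). ∎

This completes the proof of the main theorem.

**4.3 Proof of Corollary 3.1.** Strong convexity and Assumption 1 give $\rho I\succeq\nabla^2f\succeq\sigma I$ wherever the Hessian exists. Limits and convex combinations preserve these bounds. Since $\boldsymbol{g}$ is a spanning vector, we may take $(M_1,M_2,\delta)=(\rho,\sigma,1)$. Minimizing both sides of

$$f(\boldsymbol{w}+\boldsymbol{d})\ge f(\boldsymbol{w})+\nabla f(\boldsymbol{w})^T\boldsymbol{d}+\frac{\sigma}{2}\|\boldsymbol{d}\|^2$$

over $\boldsymbol{d}$ gives (3.7).

Now $\tau=(1-c_1)\sigma/\rho<1$. By Theorem 3.1, $\theta_k\ge\beta\tau$, and the number of trials is at most $1+\lceil\log_\beta\tau\rceil=\lceil\log_\beta(\beta\tau)\rceil$.

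Theorem 3.2 already gives the factor $1-\beta c_1(1-c_1)\sigma^2/\rho^2$. To gain the coefficient $2$ in $r$, note that the scalar quadratic $t\mapsto Q(t\boldsymbol{p})$ is minimized at $t=1$. Hence $\boldsymbol{p}^TH\boldsymbol{p}=-\boldsymbol{g}^T\boldsymbol{p}$, or equivalently

$$\boldsymbol{g}^T\boldsymbol{p}=2Q(\boldsymbol{p}). \tag{4.11}$$

With (4.9), this gives $-\boldsymbol{g}^T\boldsymbol{p}\ge\|\boldsymbol{g}\|^2/\rho$. By (2.3) and (3.7),

$$f(\boldsymbol{w}_k)-f(\boldsymbol{w}_{k+1})\ge\frac{c_1\beta\tau}{\rho}\|\boldsymbol{g}_k\|^2\ge(1-r)(f(\boldsymbol{w}_k)-f^*).$$

Iterating this contraction gives the complexity bound. ∎

**4.4 Inexact Directions and Constants.** Sections 4.1 and 4.2 use only one fact about $\boldsymbol{p}$, namely $Q(\boldsymbol{p})\le Q(\boldsymbol{v})$. Both theorems therefore hold, with the same constants, for any direction with this property. An example is any iterate of a monotone subproblem solver started at $\boldsymbol{v}$. Such directions need not satisfy any optimality equation, so the linear system is not hidden in the argument.

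For exact minimizers, (4.11) improves the general constants. It gives $\boldsymbol{g}^T\boldsymbol{p}+M_2\|\boldsymbol{p}\|^2\le0$ and $-\boldsymbol{g}^T\boldsymbol{p}\ge\delta^2\|\boldsymbol{g}\|^2/M_1$. The same proofs then work with $\tau=2(1-c_1)M_2/\rho$ and $\gamma=c_1\min\{1,\beta\tau\}\delta^2/M_1$.

## 5 Related Works

The proofs for [4] are in its supplement. They begin from the system $P^THP\boldsymbol{t}=-P^T\boldsymbol{g}$, where $P=[\boldsymbol{q}_1,\ldots,\boldsymbol{q}_s]$ and $\boldsymbol{p}=P\boldsymbol{t}$. The method is developed further in [5]. Only the opening of the supplement's proofs and the abstract of [5] were available for this note. We therefore compare with the shortest completion of the linear-system route that we know:

1. Derive the linear system from the optimality of $\boldsymbol{t}$.
2. Multiply it by $\boldsymbol{t}^T$ to get $-\boldsymbol{g}^T\boldsymbol{p}=\boldsymbol{p}^TH\boldsymbol{p}\ge M_2\|\boldsymbol{p}\|^2$.
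3. Take its $j$-th row, and apply the Cauchy–Schwarz inequality and $\|H\|\le M_1$ to get $\|\boldsymbol{p}\|\ge\delta\|\boldsymbol{g}\|/M_1$.
4. Combine the two estimates into $-\boldsymbol{g}^T\boldsymbol{p}\ge M_2\delta^2\|\boldsymbol{g}\|^2/M_1^2$.

The line search estimate and the summation then follow as in Section 4. The comparison (4.9) replaces all four steps. It also avoids the factor $M_2/M_1$ lost by passing through $\|\boldsymbol{p}\|$, which is the gap between $\sigma^3/\rho^3$ and $\sigma^2/\rho^2$. Applying Cauchy–Schwarz in the inner product defined by $H$ would avoid this loss too, but that variant still needs the linear system and two separate consequences of it.

The closest arguments based on model values concern inexact successive quadratic approximation. Lee and Wright [6, Lemma 2] observe that a negative model value implies descent. Their step size bound [6, Corollary 1] assumes a relative accuracy $\eta<1$ in the full-space subproblem, and is proved by comparing the direction with a tuned multiple of itself. Our $\bar\theta$ is the limit of that bound as $\eta\to1$. For convex problems, Peng, Zhang, and Zhang bound the objective decrease by the model value [8, Lemma 2], and they use the nonpositivity of the left-hand side of (4.9) in [8, (36)].

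These works treat regularized problems, which we do not. The direction (2.2) meets the accuracy condition of [6] with $1-\eta=\delta^2M_2/M_1$. Verifying this already takes a comparison like (4.9), however, and Section 4 finishes from there without any reference to the full-space minimum.

The ingredients of our proof are classical. Comparison with a point on a descent line goes back to Powell [10]; see also [7, Chapter 4], and [2] for trust-region methods in subspaces aligned with the gradient. The backtracking estimate follows Armijo [1]. The passage from (4.10) to (3.8) is Polyak's argument [9], as presented in [3].

## 6 Conclusions

Under the assumptions of [4], the convergence of the common-directions framework follows from one fact: the model value at the chosen direction is no larger than at one explicit point. The resulting inequality (4.9) is used twice. Replacing its right-hand side by zero bounds the step size, and dropping its $\|\boldsymbol{p}\|^2$ term bounds the decrease. Both the sublinear rate and the linear rate under the Polyak–Łojasiewicz condition follow at once.
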